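# Exploiting Peaked Rewards for Online Decision-Making with Arm-Dependent Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with arm-dependent relevance, each arm in a continuum has its own unknown set of at most $s$ relevant context dimensions, and at most $k$ arm dimensions matter. The optimal policy may then depend on every context dimension. We ask whether the shape of the reward as a function of the arm limits the complexity of this policy, and show that it does. If the reward is concave in the arm, then on a context grid with $m$ points per dimension some optimal policy is a list of at most $m^s$ rules, each testing at most $s$ dimensions. This is the worst-case number needed when all arms share one known relevant set. If the reward has boundedly many peaks, then $O(m^s)$ rules suffice. Neither bound involves the ambient dimensions. The proof uses the Euler characteristic of the set of good arms. We deduce that the minimax regret is $\tilde\Theta(T^{1-1/(2+s+k)})$ for boundedly many peaks and $\tilde\Theta(T^{1-1/(2+s)})$ for concave rewards. Both upper bounds hold for arbitrary context arrivals, are polylogarithmic in the ambient context dimension, and do not depend on the ambient arm dimension.

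**Index Terms.** Online learning, contextual multi-armed bandit, relevance, decision lists, Euler characteristic, regret bounds.

## I. Introduction

Personalized dosing requires choosing a continuous action after observing many measurements. Only a few measurements affect the outcome of a given action, but they need not be the same ones for every action. The effect of a small dose may be governed by absorption, and that of a large dose by toxicity.

Turğay, Bulucu and Tekin [1] modeled this as a contextual multi-armed bandit (CMAB) with $d_x$-dimensional contexts and $d_a$-dimensional arms. The expected reward is Lipschitz and depends on at most $k$ arm dimensions. For each arm it depends on at most $s$ context dimensions, which may change with the arm. Their algorithm CMAB-RL has regret $\tilde O(T^{1-1/(2+2s+k)})$, with a factor polynomial in $d_x$ and $d_a$.

Dosing problems often have a second feature: for a fixed context, the reward has a single peak. For example, the glucose control reward in [1] is a trapezoidal function of blood glucose, so it is single-peaked whenever glucose decreases with the insulin dose. This leads to our question.

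*Does the shape of the reward along the arms limit how much complexity arm-dependent relevance can create along the contexts?*

A positive answer is not evident. Even for a concave reward with $s=2$, the optimal arm can depend on all $d_x$ dimensions, and at accuracy $\epsilon$ there can be of order $\epsilon^{-k/2}$ different relevant sets (Section VI). Nevertheless, we prove that the optimal policy has a short description. On a grid with $m^{d_x}$ contexts, it is a list of at most $m^s$ rules for concave rewards, $\binom{2s}{s}m^s$ rules for single-peaked rewards, and $O(m^s)$ rules for any fixed number of peaks.

The main observation is that the Euler characteristic is a linear functional of a set's indicator. Whether a given arm earns at least $\theta$ depends on $s$ context dimensions. Hence the Euler characteristic of the set of all such arms is a function of degree at most $s$ in the context. A localized version shows that a peak which occurs at one context occurs at an $m^{-s}$ fraction of all contexts. There is therefore room for only $O(m^s)$ peaks.

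We give two algorithms that compete with these lists without estimating the relevant sets. Both attain, up to logarithms, the regret that is optimal when one common relevant set is known in advance.

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithms, and Section V states and proves the results. Section VI gives examples, and Section VII concludes.

## II. Related Work

### A. Related Work in CMAB

For Lipschitz rewards without sparsity, the optimal exponent is determined by $d_x+d_a$ [2], [3]. Concavity in the arm removes $d_a$ from the exponent [4], [5].

Arm-dependent relevance was studied for finitely many arms in [6] and for a continuum in [1]. The closest result that combines sparsity with concavity is due to Li, Chen and Hong [7]. They select variables first, and note that a concave bandit algorithm can then be run on the selected variables. They assume i.i.d. contexts, one relevant set common to all arms, and a lower bound on the effect of each relevant variable at every arm. We need none of these assumptions. Other recent models use sparse combinations of features [8] or sparse additive rewards [9]. To our knowledge, the interaction between shape and arm-dependent relevance has not been studied.

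**Table I.** Regret bounds of the form $\tilde O(T^{1-1/(2+D)})$.

| Method | Relevant context dimensions | Shape in the arm | $D$ |
|---|---|---|---|
| [2], [3] | all | any | $d_x+d_a$ |
| [5] | all | concave | $d_x$ |
| [7] with [4] | common and detectable | strongly concave | $s$ |
| CMAB-RL [1] | arm-dependent | any | $2s+k$ |
| Theorem 2 | arm-dependent | boundedly many peaks | $s+k$ (optimal) |
| Theorem 3 | arm-dependent | concave | $s$ (optimal) |

### B. Related Work on the Methods

Our structure theorem combines four classical tools:

- Hadwiger's Euler characteristic [10];
- Schneider's local index for unions of convex sets [11];
- elementary properties of low-degree functions, as used in [12];
- the skew Bollobás inequality [13].

Our first algorithm uses unnormalized multiplicative weights as in Winnow [14], with importance weighting as in [15]. The idea of letting hypotheses bid for control appears in [16], [17].

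Our second algorithm is an instance of exploration by optimization [18], [19], together with Lattimore's exploratory distribution [20]. This combination was used for concave contextual bandits in [21]. The hashing of arm dimensions follows [22]. For this algorithm, our contribution is the small policy class.

## III. Problem Formulation

In round $t\le T$, where $T\ge3$, the learner observes $x(t)\in\mathcal X=[0,1]^{d_x}$ and selects $a(t)\in\mathcal A=[0,1]^{d_a}$. It receives $r(t)\in[0,1]$, whose conditional mean given the past, $x(t)$ and $a(t)$ is $\mu_{a(t)}(x(t))\in[0,1]$. Contexts may depend arbitrarily on past rounds. Define
$$V(x)=\max_{a\in\mathcal A}\mu_a(x),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big(V(x(t))-\mu_{a(t)}(x(t))\big).$$

We write $x_S$ for the restriction of $x$ to the dimensions in $S$, and $\|\cdot\|$ for the Euclidean norm. Our first assumption is that of [1], where $s$ and $k$ are denoted $\overline d_x$ and $\overline d_a$.

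**Assumption 1.** There are unknown sets $c\subseteq[d_a]$ and $c_a\subseteq[d_x]$, $a\in\mathcal A$, with $|c|\le k$ and $|c_a|\le s$, such that for all $a,a',x,x'$,
$$|\mu_a(x)-\mu_{a'}(x')|\le L\big(\|x_{c_a}-x'_{c_a}\|+\|a_c-a'_c\|\big).$$

The learner knows $T$, $L$, $s\in[d_x]$ and $k\in[d_a]$. By enlarging $c$, we may take $|c|=k$.

**Assumption 2 ($B$ peaks).** For all $x\in\mathcal X$ and $\theta\in\mathbb R$, the set
$$A_\theta(x)=\{a\in\mathcal A:\mu_a(x)\ge\theta\}$$
is a union of at most $B$ compact convex sets.

The case $B=1$ is quasi-concavity, which includes concavity. For $k=1$, Assumption 2 holds whenever each dose-response curve has at most $B$ local maxima. The individual convex pieces may depend on $x$ in any way.

## IV. The Learning Algorithms

Divide $\mathcal X$ into $m^{d_x}$ equal cubes. Let $G$ be the grid of their centers, and let $\bar x$ be the center of the cube containing $x$. By Assumption 1,
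$$|\mu_a(x)-\mu_a(\bar x)|\le \frac{L\sqrt s}{2m},\qquad |V(x)-V(\bar x)|\le \frac{L\sqrt s}{2m}.\tag{1}$$

A *pattern* $(S,z)$ assigns grid values $z$ to a set $S$ of at most $s$ context dimensions. It *matches* $x$ if $\bar x_S=z$. There are at most $(d_xm+1)^s$ patterns.

A *rule* $(S,z,a,\theta)$ consists of a pattern, an arm $a$ and a *claim* $\theta$. It is *sound* if $\mu_a(x)\ge\theta$ for every matching $x\in G$. A set of sound rules is *exact* if every $x\in G$ is matched by a rule that claims $V(x)$. Sorting an exact set by decreasing claim and playing the arm of the first matching rule gives an optimal policy on $G$.

### A. CMAB with Rule Auctions (CMAB-RA)

In CMAB-RA, matching rules compete for the probability of being played. Higher claims are served first, and each rule receives at most its weight. A rule gains weight when its arm earns more than the lowest successful claim.

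> **Algorithm 1: CMAB-RA**
>
> **Initialization.** Set $m=\lceil T^{1/(2+s+k)}\rceil$, $K=\lceil m^k\ln(Tm^k)\rceil$ and $\eta=m^{-(k+1)}$. Draw a set $\mathcal Y$ of $K$ independent uniform arms. Form all rules $i=(S_i,z_i,y_i,\theta_i)$ with $y_i\in\mathcal Y$ and $\theta_i\in\{0,1/m,\dots,1\}$. Let $n$ be their number, and set $w_i=1/n$.
>
> **In round $t$:**
> 1. Go through the rules matching $x(t)$ in nonincreasing order of claim. Give rule $i$ probability $p_i$, the smaller of $w_i$ and the probability not yet assigned. Other rules get $p_i=0$.
> 2. If $\sum_ip_i=1$, let $v=\min\{\theta_i:p_i>0\}$. Otherwise let $v=0$ and give the remaining probability to any arm in $\mathcal Y$.
> 3. Let $q(y)$ be the total probability given to arm $y$. Play $a(t)\sim q$.
> 4. For each $i$ with $p_i>0$, multiply $w_i$ by $e^{\eta g_i}$, where
> $$g_i=\frac{p_i}{w_i}(1-v-\ell_i),\qquad \ell_i=\frac{(1-r(t))\,\mathbf 1[a(t)=y_i]}{q(y_i)}.$$

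CMAB-RA uses neither $B$ nor $L$. It processes $K(m+1)\sum_{j\le s}\binom{d_x}{j}$ rules per round.

### B. CMAB with Decision Lists (CMAB-DL)

For concave rewards, we first reduce the arm dimension. Let $J=\lceil\log_2T\rceil$ and $\nu=Jk^2$. Draw independent uniform maps $h_1,\dots,h_J:[d_a]\to[k^2]$, and define
$$\mathcal K=\Big\{u\in\mathbb R_{\ge0}^{J\times k^2}:\sum_j\max_lu_{jl}\le2J\Big\},\qquad (Pu)_i=\frac1{2J}\sum_ju_{j,h_j(i)}.$$
The linear map $P$ sends $\mathcal K$ into $\mathcal A$. The convex body $\mathcal K$ contains $[0,2]^\nu$ and lies in the ball of radius $2Jk$ about the origin.

Let $N=\lceil(1+L\sqrt k)T\rceil$. Let $\mathcal U\subset\mathcal K$ be a $1/N$-net with $|\mathcal U|\le(1+4JkN)^\nu$.

Let $\Pi$ be the set of lists of $m^s$ pairs, each consisting of a pattern and a point of $\mathcal U$. For $\pi\in\Pi$, let $\pi(x)$ be the point in the first matching pair, or a fixed point of $\mathcal U$ if no pair matches.

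> **Algorithm 2: CMAB-DL**
>
> **Initialization.** Set $m=\lceil T^{1/(2+s)}\rceil$ and $\eta=1/(m\nu^{3/2})$. Let $W$ be uniform on $\Pi$.
>
> **In round $t$:**
> 1. Let $p$ be the law of $\pi(x(t))$ for $\pi\sim W$. Obtain $q$ and $p^+$ from Lemma 8.
> 2. Draw $u\sim q$ and play $Pu$. Draw a bit $b$ with mean $r(t)$.
> 3. Multiply each $W(\pi)$ by $p^+(\pi(x(t))\mid u,b)/p(\pi(x(t)))$.

CMAB-DL serves to establish the minimax rate. It is not computationally efficient.

## V. Regret Analysis

### A. The Main Results

**Theorem 1.** *Under Assumptions 1 and 2, for every $m$ there is an exact set of at most $\Gamma m^s$ rules, where*
$$\Gamma=\begin{cases}1&\text{if }\mu_a(x)\text{ is concave in }a,\\ \binom{2s}{s}&\text{if }B=1,\\ (6\cdot8^B)^s&\text{in general.}\end{cases}$$

The concave bound is attained by $\mu_a(x)=1-\|a-x_{[s]}\|^2/s$ with $d_a=s$, which has $m^s$ different optimal arms on $G$.

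**Theorem 2.** *Under Assumptions 1 and 2, CMAB-RA satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\,\Gamma\,T^{1-\frac1{2+s+k}}\ln(d_xT),$$
*where $C$ depends only on $s$, $k$ and $L$.*

**Theorem 3.** *Under Assumption 1, if $\mu_a(x)$ is concave in $a$ for every $x$, then CMAB-DL satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\,k^5\,T^{1-\frac1{2+s}}\ln^{7/2}(kd_xT),$$
*where $C$ depends only on $s$ and $L$.*

**Theorem 4.** *Let $L_0=\min\{L,1/2\}$. In each case below, for every learner there are a fixed context sequence and Bernoulli rewards satisfying Assumption 1 for which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{L_0}{32}\,T^{1-\frac1{2+D}}.$$

- *(a) $D=s+k$, and Assumption 2 holds with $B=1$.*
- *(b) $D=s$, and the reward is linear in the arm.*
- *(c) $D=2k$, $d_x\ge4^k\sqrt T$, and no shape assumption is imposed.*

Parts (a) and (b) are versions of known bounds [2], [5], included to check that the hard instances have the required shapes. They show that Theorems 2 and 3 are optimal in $T$ up to logarithms. Part (c), which we do not claim is tight, shows that Theorem 2 fails without Assumption 2 when $k>s$. Thus a single peak does not shorten the worst-case search for the best arm, but it does remove the polynomial cost of arm-dependent relevance.

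**Remark 1.** Without Assumption 2, one obtains an exact set by keeping the highest sound claim for each pattern with $|S|=s$. Hence CMAB-RA always satisfies the bound of Theorem 2 with $\Gamma=\binom{d_x}{s}$. The role of Theorem 1 is to remove $d_x$ from $\Gamma$.

**Remark 2.** For fixed contexts and 1-sub-Gaussian noise as in [1], the upper bounds hold with an extra factor $O(\sqrt{\ln T})$. Give the learner a bit whose mean is $1/2+r(t)/\Lambda$ clipped to $[0,1]$, where $\Lambda$ is a large multiple of $\sqrt{\ln T}$. Its conditional mean is within $T^{-2}$ of $1/2+\mu/\Lambda$. The interaction is therefore within total variation $1/T$ of one that satisfies our assumptions.

The proof of Theorem 1 attaches a nonzero function of degree at most $s$ to each rule that we need (Lemmas 2 and 3). Each such function is nonzero on at least an $m^{-s}$ fraction of $G$ (Lemma 1). At any one context, only boundedly many of them are nonzero (Lemmas 4 and 5). Double counting then bounds the number of rules.

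### B. Proof of Theorem 1

From Assumption 1 we use only that $\mu_a(x)$ is continuous in $a$, and that each $\mu_a$ depends on at most $s$ dimensions. We cite two results.

**Euler characteristic** [10, Ch. I, Thm. 7.4]. On the linear span of the indicators of compact convex subsets of $\mathbb R^{d_a}$, there is a linear functional $\chi$ equal to $1$ on the indicator of each nonempty such set. We write $\chi(E)$ for $\chi(\mathbf 1_E)$. By inclusion-exclusion, it is defined on finite unions of compact convex sets.

**Skew Bollobás inequality** [13]. Let $(U_j,S_j)$, $j\le M$, be pairs of sets with $|U_j|\le R$ and $|S_j|\le s$. If $U_j\cap S_j=\emptyset$ for all $j$, and $U_j\cap S_l\ne\emptyset$ for all $j<l$, then $M\le\binom{s+R}{s}$.

A function on $G$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ dimensions. Such functions form a vector space, and degree bounds add under multiplication. The first lemma is standard.

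**Lemma 1.** *Let $g$ have degree at most $r$, and let $g(x)\ne0$.*

*(i) For each $x^0\in G$, there is $x'\in G$ with $g(x')\ne0$ that differs from $x^0$ in at most $r$ dimensions, and only in dimensions where $x$ differs from $x^0$.*

*(ii) The function $g$ is nonzero at no fewer than $m^{-r}|G|$ points.*

*Proof.* Let $x^I$ agree with $x$ on $I$ and with $x^0$ elsewhere. Möbius inversion gives
$$g(x)=\sum_{U\subseteq[d_x]}\ \sum_{I\subseteq U}(-1)^{|U\setminus I|}g(x^I).$$
The inner sum vanishes when $|U|>r$, since each summand of $g$ ignores some dimension in $U$. So $g(x^I)\ne0$ for some $|I|\le r$, which proves (i).

For (ii), the case of a constant function is clear. Use induction on the number of dimensions, and let $g_1,\dots,g_m$ be the restrictions obtained by fixing the last one. If none is identically zero, apply the induction hypothesis to each. Otherwise take $g_j\equiv0$ and $g_i\not\equiv0$. Then $g_i=g_i-g_j$ has degree at most $r-1$, because the summands that ignore the last dimension cancel. So $g_i$ is nonzero on at least an $m^{-(r-1)}$ fraction of its $|G|/m$ points. ∎

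Let $S_a$ be the set of dimensions $i$ such that $\mu_a(x)\ne\mu_a(x')$ for some $x,x'\in G$ differing only in dimension $i$. Then $|S_a|\le s$. Changing one dimension at a time shows that, on $G$, the value $\mu_a(x)$ depends only on $x_{S_a}$.

**Lemma 2.** *For each $a\in\mathcal A$ there is $\rho_a>0$ with the following property. For all $z$ and $\theta$, and every compact convex set $D$ within distance $\rho_a$ of $a$, the function*
$$x\mapsto\mathbf 1[x_{S_a}=z]\,\chi(A_\theta(x)\cap D)$$
*has degree at most $s$ on $G$.*

*Proof.* An inequality $\mu_a(x)\ne\mu_a(x')$ persists near $a$ by continuity. Hence there is $\rho_a>0$ such that $S_a\subseteq S_b$ for every arm $b$ within distance $\rho_a$ of $a$. Put
$$F(x,b)=\mathbf 1[x_{S_a}=z]\,\mathbf 1[b\in A_\theta(x)\cap D].$$
For $b\in\mathcal A\cap D$, both factors depend only on $x_{S_b}$. For other $b$, the function is zero. So $F(\cdot,b)$ has degree at most $s$ for every $b$.

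Let $\lambda\in\mathbb R^G$ be orthogonal to all functions of degree at most $s$. Then $\sum_x\lambda_xF(x,\cdot)\equiv0$, and linearity gives $\sum_x\lambda_x\chi(F(x,\cdot))=0$. Since this holds for every such $\lambda$, the function $x\mapsto\chi(F(x,\cdot))$ has degree at most $s$. ∎

For a nonempty compact convex set $E$, let $o(E)$ be its unique point of least norm. For each $x\in G$ and each $\theta$, fix a decomposition $A_\theta(x)=E_1\cup\dots\cup E_B$ into compact convex sets, some possibly empty. Put $E_I=\bigcap_{i\in I}E_i$ and define the index
$$\iota_\theta(x,a)=\sum_{I\ne\emptyset:\,E_I\ne\emptyset}(-1)^{|I|+1}\,\mathbf 1[o(E_I)=a].$$
Let $Q=2^B-1$.

**Lemma 3.** *The index is integer-valued and has the following properties.*

*(i) $\sum_a|\iota_\theta(x,a)|\le Q$.*

*(ii) If $a$ is a point of least norm in $A_\theta(x)$, then $\iota_\theta(x,a)=1$.*

*(iii) For all $\theta,a,z$, the function $x\mapsto\mathbf 1[x_{S_a}=z]\,\iota_\theta(x,a)$ has degree at most $s$. So does $\iota_\theta(\cdot,a)$.*

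*Proof.* Part (i) holds because there are $Q$ nonempty sets $I$. In (ii), we have $o(E_I)=a$ if and only if $a\in E_I$, so the sum equals $1$ by inclusion-exclusion.

For (iii), fix $\theta$ and $a$. As $x$ ranges over $G$, only finitely many nonempty sets $E=E_I$ occur. Let $D_0$ be a closed ball about $a$, of positive radius at most $\rho_a$, that misses every such $E$ not containing $a$.

If $a\in E$ and $o(E)\ne a$, then the segment from $a$ to $o(E)$ contains points of $E\cap D_0$ with norm less than $\|a\|$. Hence, for small enough $\delta>0$, the set
$$D_1=\{b\in D_0:\|b\|\le\|a\|-\delta\}$$
meets $E$ exactly when $a\in E$ and $o(E)\ne a$. Therefore $\mathbf 1[o(E)=a]=\chi(E\cap D_0)-\chi(E\cap D_1)$. By inclusion-exclusion,
$$\iota_\theta(x,a)=\chi(A_\theta(x)\cap D_0)-\chi(A_\theta(x)\cap D_1)\qquad(x\in G).$$
Lemma 2 gives the first assertion. Summing over $z$ gives the second. ∎

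Set $R=s$ if $B=1$, and $R=2sQ^2$ otherwise.

**Lemma 4.** *For each $\theta$, the function $\mathbf 1[V(x)\le\theta]$ has degree at most $R$ on $G$.*

*Proof.* Since $G$ is finite, there is $\theta'>\theta$ such that, on $G$, $V(x)\le\theta$ exactly when $A_{\theta'}(x)=\emptyset$. The sums over $a$ below involve only finitely many nonzero functions.

If $B=1$, the indicator equals $1-\sum_a\iota_{\theta'}(x,a)$, which has degree at most $s$.

In general, let $H(x)=\sum_a\iota_{\theta'}(x,a)^2$. By Lemma 3, $H$ has degree at most $2s$, takes values in $\{0,\dots,Q^2\}$, and vanishes exactly when $A_{\theta'}(x)$ is empty. The indicator equals $\prod_{j=1}^{Q^2}(1-H/j)$. ∎

We now construct the rules. For each $x\in G$, choose a point $a$ of least norm in $A_{V(x)}(x)$. We say that $x$ *generates* the rule $(S_a,x_{S_a},a,V(x))$. Let $\mathcal H$ be the set of distinct generated rules. Each is sound, so $\mathcal H$ is exact.

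**Lemma 5.** *The rules of $\mathcal H$ that match a given $x^0\in G$ have at most $\binom{s+R}{s}$ distinct claims.*

*Proof.* Take matching rules with claims $\theta_1<\dots<\theta_M$. Let rule $j$ test the dimensions $S_j$ and be generated by $x^j$. Then $V(x^j)=\theta_j$, and $x^j$ agrees with $x^0$ on $S_j$.

Apply Lemma 1(i) to $\mathbf 1[V\le\theta_j]$, using Lemma 4. We obtain $\tilde x^j$ with $V(\tilde x^j)\le\theta_j$ that differs from $x^0$ on a set $U_j$, where $|U_j|\le R$ and $U_j\cap S_j=\emptyset$.

Suppose that $j<l$ and $U_j\cap S_l=\emptyset$. Then rule $l$ matches $\tilde x^j$. Its soundness gives $V(\tilde x^j)\ge\theta_l>\theta_j$, a contradiction. The skew Bollobás inequality now applies. ∎

*Counting the rules.* To each $(S_a,z,a,\theta)\in\mathcal H$, attach the function $\mathbf 1[x_{S_a}=z]\,\iota_\theta(x,a)$. By Lemma 3, it has degree at most $s$ and equals $1$ at a generating context. By Lemma 1(ii), it is nonzero at no fewer than $m^{-s}|G|$ points.

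Now fix $x^0\in G$, and consider the rules whose function is nonzero at $x^0$. Lemma 5 leaves at most $\binom{s+R}{s}$ choices of $\theta$. For each, Lemma 3(i) leaves at most $Q$ choices of $a$. The value $z=x^0_{S_a}$ is then determined. Double counting gives
$$|\mathcal H|\le Q\binom{s+R}{s}m^s.$$
For $B=1$ the coefficient is $\binom{2s}{s}$. In general it is at most $2^B\big(e(1+2Q^2)\big)^s\le(6\cdot8^B)^s$.

*The concave case.* First suppose that $\mu$ is strictly concave in the arm, so maximizers are unique. Fix a rule $(S_a,z,a,\theta)\in\mathcal H$. Every matching $x\in G$ has $\mu_a(x)=\theta$, and generates this rule exactly when $V(x)=\theta$.

Let $D$ be the closed ball of radius $\rho_a$ about $a$. By concavity, a matching $x$ has $V(x)>\theta$ exactly when some arm in $D$ earns more than $\theta$. Since $G$ is finite, for $\theta'>\theta$ close enough to $\theta$, the contexts that generate the rule have indicator
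$$\mathbf 1[x_{S_a}=z]\,\big(1-\chi(A_{\theta'}(x)\cap D)\big).$$
By Lemmas 2 and 1(ii), at least $m^{-s}|G|$ contexts generate each rule. Each context generates one rule, so $|\mathcal H|\le m^s$.

For a general concave reward, apply this to $\mu_a(x)-\|a\|^2/j$ for $j=1,2,\dots$, repeating rules to obtain exactly $m^s$ of them. Pass to a subsequence along which the patterns are constant and the arms and claims converge. Soundness and exactness pass to the limit. This proves Theorem 1. ∎

### C. Proof of Theorem 2

Let $\epsilon=(1+L\sqrt s+L\sqrt k)/m$.

**Lemma 6.** *With probability at least $1-1/T$, the rules of Algorithm 1 include a set $\mathcal H'$ of size at most $\Gamma m^s$ such that, for every $x\in\mathcal X$:*

*(i) every matching $i\in\mathcal H'$ has $\mu_{y_i}(x)\ge\theta_i$;*

*(ii) some matching $i\in\mathcal H'$ has $\theta_i\ge V(x)-\epsilon$.*

*Proof.* Divide $[0,1]^c$ into $m^k$ equal cubes. The probability that some cube contains no $y_c$ with $y\in\mathcal Y$ is at most $m^ke^{-K/m^k}\le1/T$.

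Outside this event, modify each rule $(S,z,a,\theta)$ from Theorem 1. Replace $a$ by some $y\in\mathcal Y$ with $\|y_c-a_c\|\le\sqrt k/m$. Replace $\theta$ by the largest multiple of $1/m$ not exceeding
$$\max\{0,\ \theta-L\sqrt s/(2m)-L\sqrt k/m\}.$$
Both properties follow from Assumption 1 and (1). ∎

Condition on a set $\mathcal Y$ for which Lemma 6 holds, and define
$$\Phi=\sum_iw_i-\sum_{i\in\mathcal H'}\ln w_i.$$
This is nonnegative, since $w>\ln w$. Its initial value is at most $1+\Gamma m^s\ln n$.

Fix a round with context $x$, and let $\mathbb E_t$ denote expectation given the past and $x$. Put $\bar\mu=\sum_yq(y)\mu_y(x)$, and set $g_i=0$ when $p_i=0$. Since $\eta g_i\le1$, and $e^u\le1+u+u^2$ for $u\le1$, the increment of $\Phi$ satisfies
$$\Phi_{t+1}-\Phi_t\le\eta\sum_iw_ig_i+\eta^2\sum_iw_ig_i^2-\eta\sum_{i\in\mathcal H'}g_i.\tag{2}$$

We have $\mathbb E_tg_i=(p_i/w_i)(\mu_{y_i}(x)-v)$. Either $\sum_ip_i=1$ or $v=0$, so
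$$\mathbb E_t\sum_iw_ig_i\le\bar\mu-v.$$

Next, $p_i\le w_i$, $(1-v-\ell_i)^2\le1+\ell_i^2$ and $\mathbb E_t\ell_i^2\le1/q(y_i)$. Hence
$$\mathbb E_t\sum_iw_ig_i^2\le\sum_{i:p_i>0}p_i\Big(1+\frac1{q(y_i)}\Big)\le1+K.$$

Finally, a matching rule has $p_i=w_i$ if $\theta_i>v$, and $p_i=0$ if $\theta_i<v$. Lemma 6 therefore gives
$$\mathbb E_t\sum_{i\in\mathcal H'}g_i\ge\sum_{i\in\mathcal H'\text{ matching }x}(\theta_i-v)_+\ge V(x)-\epsilon-v.$$

When these three bounds are substituted into (2), $v$ cancels:
$$V(x)-\bar\mu\le\epsilon+\eta(K+1)+\mathbb E_t[\Phi_t-\Phi_{t+1}]/\eta.$$
Summing over rounds, and adding $1$ for the failure event of Lemma 6, gives
$$\mathbb E\,\mathrm{Reg}(T)\le1+\epsilon T+\eta(K+1)T+\frac{1+\Gamma m^s\ln n}{\eta}.$$
Since $n\le(d_xm+1)^sK(m+1)$, the right side is $O\big((T/m+\Gamma m^{s+k+1})\ln(d_xT)\big)$. The choice of $m$ proves Theorem 2. ∎

### D. Proof of Theorem 3

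We cite the following result, which applies because $\mathcal K$ contains a unit ball.

**Exploratory distribution** [20, Thm. 3]. Let $\gamma=1/((N+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal G$ be the class of $N$-Lipschitz, $\gamma$-strongly convex functions from $\mathcal K$ to $[0,1]$. For every $\bar g\in\mathcal G$ and every finitely supported random $g\in\mathcal G$, there is a probability measure $\rho$ on $\mathcal K$ with
$$\int\bar g\,d\rho-\mathbb E\min g\le\frac1N+\Big(\beta\,\mathbb E\int(g-\bar g)^2d\rho\Big)^{1/2}.$$
Here $\beta=C_0\nu^4\ln(N\nu/\gamma)$, and $C_0$ is universal.

Let $\mathcal F$ be the convex class of concave, $L\sqrt k$-Lipschitz functions from $\mathcal K$ to $[0,1]$. Each coordinate of $P$ is 1-Lipschitz, so $f_t(u)=\mu_{Pu}(x(t))$ belongs to $\mathcal F$. Write $\langle q,f\rangle=\sum_uq(u)f(u)$ and $\alpha=(4+2\sqrt\beta)/T$.

**Lemma 7.** *For every finitely supported random $f\in\mathcal F$ with mean $\bar f$, there is a distribution $q$ on $\mathcal U$ with*
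$$\mathbb E\max f-\langle q,\bar f\rangle\le\alpha+\big(\beta\,\mathbb E\langle q,(f-\bar f)^2\rangle\big)^{1/2}.$$

*Proof.* The map $f\mapsto(1-f+\gamma\|u\|^2)/2$ sends $\mathcal F$ into $\mathcal G$, and $0\le\gamma\|u\|^2\le1/N$ on $\mathcal K$. The cited result thus gives the inequality with $\rho$ in place of $q$ and $3/N$ in place of $\alpha$.

Obtain $q$ by moving each point to a nearest point of $\mathcal U$. This changes each function in $\mathcal F$ by at most $1/T$. It therefore changes the left side by at most $1/T$. By the triangle inequality in $L^2$, it changes the square root by at most $2\sqrt\beta/T$. ∎

The next lemma is the minimax step of [18], [19], in the form that we need.

**Lemma 8.** *For every distribution $p$ on $\mathcal U$, there are a distribution $q$ on $\mathcal U$ and strictly positive distributions $p^+(\cdot\mid u,b)$ on $\operatorname{supp}p$ such that, for all $f\in\mathcal F$ and $y\in\operatorname{supp}p$,*
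$$f(y)-\langle q,f\rangle-\frac1\eta\,\mathbb E\ln\frac{p^+(y\mid u,b)}{p(y)}\le\alpha+\eta\Big(1+\frac\beta8\Big).\tag{3}$$
*The expectation is over $u\sim q$ and a bit $b$ with mean $f(u)$.*

*Proof.* Put $\delta=1-e^{-\eta^2}$, and use the variables $q$ and $\zeta(y,u,b)=q(u)p^+(y\mid u,b)$. The constraints
$$\sum_y\zeta(y,u,b)=q(u),\qquad \zeta(y,u,b)\ge\delta p(y)q(u)$$
define a compact convex set. When $q(u)=0$, take $p^+(\cdot\mid u,b)=p$.

On this set, $q(u)\ln(q(u)/\zeta(y,u,b))$ is convex and continuous, with value $0$ at $q(u)=0$. So the left side of (3) is convex and continuous. Its average under a finitely supported law $\xi$ of $(f,y)$ is linear in $\xi$. By the minimax theorem [23], it suffices to bound this average for each $\xi$, with $q$ and $p^+$ allowed to depend on $\xi$.

Let $f_y=\mathbb E_\xi[f\mid y]\in\mathcal F$ and $\bar f=\mathbb E_\xi f$. Take $q$ from Lemma 7 applied to $f_y$, and put $\sigma^2=\mathbb E\langle q,(f_y-\bar f)^2\rangle$. Take
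$$p^+(y\mid u,b)=(1-\delta)\,\xi(y\mid u,b)+\delta p(y),$$
where $\xi(y\mid u,b)$ is the posterior, defined arbitrarily for observations of probability zero. Then
$$\mathbb E\ln\frac{p^+(y\mid u,b)}{p(y)}\ge-\eta^2+\mathbb E\ln\frac{\xi(y\mid u,b)}{\xi(y)}+\mathbb E\ln\frac{\xi(y)}{p(y)}.$$
The last term is nonnegative. The middle term is the mean Kullback–Leibler divergence between bits with means $f_y(u)$ and $\bar f(u)$. By Pinsker's inequality it is at least $2\sigma^2$.

Since $\mathbb Ef(y)=\mathbb Ef_y(y)\le\mathbb E\max f_y$, the average of the left side of (3) is at most
$$\alpha+\sqrt\beta\,\sigma-2\sigma^2/\eta+\eta\le\alpha+\eta(1+\beta/8).\qquad\blacksquare$$

We now bound the regret. Each $h_j$ is injective on $c$ with probability at least $1-\binom k2/k^2\ge1/2$. So some $h_j$ is injective on $c$ with probability at least $1-1/T$. Condition on such maps. Every arm $a$ then satisfies $a_c=(Pu)_c$ for some $u\in\mathcal K$: set $u_{j,h_j(i)}=2Ja_i$ for $i\in c$, and set all other entries to zero.

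Take the exact set from the concave case of Theorem 1, repeat rules until there are $m^s$, and sort them by decreasing claim. Replace each arm by the point of $\mathcal U$ nearest to such a $u$. By (1), the resulting list $\pi^*\in\Pi$ satisfies
$$f_t(\pi^*(x(t)))\ge V(x(t))-L\sqrt s/m-1/T.$$

The update in Algorithm 2 keeps $W$ a probability vector. The logarithms of the factors applied to $W(\pi^*)$ therefore sum to at most $\ln|\Pi|$. Summing (3) with $f=f_t$ and $y=\pi^*(x(t))$, and adding $1$ for the failure event, gives
$$\mathbb E\,\mathrm{Reg}(T)\le2+\frac{L\sqrt s\,T}{m}+\alpha T+\eta\Big(1+\frac\beta8\Big)T+\frac{\ln|\Pi|}{\eta}.$$
Here $\beta=O(\nu^4\ln(kT))$, and
$$\ln|\Pi|\le m^s\big(s\ln(d_xm+1)+\ln|\mathcal U|\big)=O\big(m^s\nu\ln(kd_xT)\big).$$
With $\eta=1/(m\nu^{3/2})$, the regret is $O\big(\nu^{5/2}(T/m+m^{s+1})\ln(kd_xT)\big)$. The choices of $m$ and $\nu$ prove Theorem 3. ∎

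### E. Proof of Theorem 4

Let $m=2\lceil T^{1/(2+D)}\rceil$ and $\Delta=L_0/(2m)$. Let $a^j$ and $x^i$ be the centers of the cubes of side $1/m$ in $[0,1]^k$ and $[0,1]^s$. Define
$$\psi_j(a)=\big(\Delta-L_0\|a_{[k]}-a^j\|_\infty\big)_+,\qquad \phi_i(x)=\big(\Delta-L_0\|x_{[s]}-x^i\|_\infty\big)_+.$$
In each family, at most one function is positive at any point. We divide time into phases and repeat one context throughout each phase. Below, $e_i$ is the $i$th unit vector.

| Case | $\mu_a(x)-1/2$ | Context in phase $i$ | Phases | Maximum length |
|---|---|---|---|---|
| (a) | $\max_i\min\{\phi_i(x),\psi_{j_i}(a)\}$ | $(x^i,0)$ | $m^s$ | $m^{k+2}/2$ |
| (b) | $(a_1-\frac12)\sum_i\sigma_i\phi_i(x)$, with $\sigma_i=\pm1$ | $(x^i,0)$ | $m^s$ | $m^2/2$ |
| (c) | $\sum_ix_i\psi_{j_i}(a)$, with distinct $j_i$ | $e_i$ | $m^k/2$ | $m^{k+2}/4$ |

In each case the phases can cover $T$ rounds, and Assumption 1 holds. In (a), every nonempty $A_\theta(x)$ is a box. In (c), each arm has at most one relevant context dimension, and $m^k/2\le d_x$.

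The rewards in phase $i$ depend only on $j_i$ or $\sigma_i$. We may therefore choose these parameters one phase at a time, using the argument of [15]. Fix the earlier choices, and let the current phase have length $\tau$. Let $\mathbb E_0$ refer to rewards of mean $1/2$ in this phase. We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\delta))\le4\delta^2$ for $|\delta|\le1/4$.

In (a) and (c), there are $M\ge2$ admissible values of $j_i$, and $\tau\le Mm^2/2$. Let $n_j$ count the rounds of the phase with $\psi_j(a(t))>0$. The chain rule and Pinsker's inequality give
$$\mathbb E_jn_j\le\mathbb E_0n_j+\tau\Delta\sqrt{2\,\mathbb E_0n_j}.$$
The average over $j$ is at most $\tau/M+\tau\Delta\sqrt{2\tau/M}\le3\tau/4$. Some choice thus has regret at least $\tau\Delta/4$ in this phase.

In (b), the regrets of any action sequence under the two signs lie in $[0,\tau\Delta]$ and sum to $\tau\Delta$. Each sign gives a law within total variation $\sqrt{\tau\Delta^2/2}\le1/8$ of the null law. Some sign thus has regret at least $3\tau\Delta/8$.

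Summing over phases gives regret at least $T\Delta/4$. Since $m\le4T^{1/(2+D)}$, Theorem 4 follows. ∎

## VI. Illustrative Examples

### A. Every Context Dimension Can Matter

Let $d_a=1$ and $M=d_x-1$. Let $\varphi$ be a nonzero $C^2$ function supported on $[0,1]$, with $|\varphi|,|\varphi'|,|\varphi''|\le1/4$. Put
$$\mu_a(x)=\frac12-\frac{(a-x_1)^2}{4}+\frac1{M^2}\sum_{j=1}^Mx_{j+1}\,\varphi(Ma-j+1).$$
This reward is strictly concave in $a$, with $s=2$ and $L=1$. Choose $x_1$ with $\varphi'(Mx_1-j+1)\ne0$. The arm $a=x_1$ is optimal when $x_{j+1}=0$ and is not optimal when $x_{j+1}=1$. So the optimal policy depends on every dimension, although $m^2$ rules describe it on $G$.

With $k$ arm dimensions, one can likewise add $M^k$ disjoint bumps of height of order $M^{-2}$ to a concave quadratic. Each bump can have its own relevant dimension. Thus, for fixed $k$, there can be of order $\epsilon^{-k/2}$ different relevant sets at accuracy $\epsilon$. The bound in Theorem 3 does not pay for identifying them.

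### B. Connected Sets of Good Arms Are Not Enough

Let $\psi_1,\dots,\psi_{d_x}$ be disjoint triangular bumps of equal height on $[0,1]$. Put
$$h_x(u)=\sum_ix_i\psi_i(u),\qquad \mu_a(x)=\max\{h_x(a_1),h_x(a_2)\}.$$
Here $s=k=2$. Every $A_\theta(x)$ has the form $(E\times[0,1])\cup([0,1]\times E)$, so it is connected.

Take $m=2$, and consider the grid context in which only $x_i$ is large. An optimal arm must have a coordinate at the top of bump $i$. Every exact set therefore has at least $d_x/2$ rules, so Theorem 1 does not extend to connected sets.

The obstruction is the holes. If $E$ has $l$ components, then $\chi(A_\theta(x))=2l-l^2$. This has degree two in the context, but it is not bounded independently of $d_x$.

## VII. Conclusion

When the reward has boundedly many peaks, arm-dependent relevance increases the worst-case number of rules in an optimal policy by only a constant factor. For concave rewards it does not increase that number at all. This determines the minimax regret in both classes up to logarithmic factors, for arbitrary context arrivals. We have not optimized the dependence on $B$ or the factor $k^5$. An efficient algorithm attaining the rate of Theorem 3 for large $k$ remains to be found.
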